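\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\Tr}{\top}
\newcommand{\norm}[1]{\lVert #1 \rVert}
\newcommand{\X}{\bm{X}}
\newcommand{\Y}{\bm{Y}}
\newcommand{\Q}{\bm{Q}}
\newcommand{\E}{\bm{E}}
\newcommand{\I}{\bm{I}}
\newcommand{\Res}{\bm{\Delta}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\theoremstyle{plain}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\title{When Embedding Models Disagree:\\
Exact Procrustes Bounds and Schatten-Norm Extensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Two embedding models with similar pairwise dot products can be made compatible by an orthogonal transformation.
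If their Gram matrices differ by at most $\eps$ in Frobenius norm, \citet{maystre2025when} bound the squared alignment error in dimension $D$ by $\sqrt{2D}\,\eps$.
Under the same assumption, we compute the exact worst-case error for every source embedding with at least $2D$ points and every $\eps$.
The answer is a closed-form function of the smallest eigenvalues of the source.
It is strictly below $\sqrt{2D}\,\eps$ for all spectra but one, and the gain can be a factor of order $\sqrt{D}$.
We also bound all singular values of the Procrustes residual.
This extends the square-root bound to every Schatten $p$-norm with the optimal constant, and it gives the optimal constant in the linear bound for every $p \ge 2$.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Dot products determine a set of embeddings only up to rotations and reflections.
Before the outputs of two models can be mixed, one of them must therefore be mapped into the coordinates of the other.
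The usual choice is the orthogonal map with the least squared error, known as the Procrustes transformation \citep{schoenemann1966generalized}.
\citet{maystre2025when} apply it to retrained recommender systems, to text retrieval and to multimodal search.

Suppose that the Gram matrices of two $D$-dimensional embeddings differ by at most $\eps$ in Frobenius norm.
Existing guarantees on the squared error after alignment are of two kinds.
\begin{description}
\item[Dimension-based.]
The squared error is at most $\sqrt{2D}\,\eps$ \citep[Theorem~1]{maystre2025when}.
This requires nothing of the embeddings, but it treats all $D$ directions as equally fragile.

\item[Conditioning-based.]
The squared error is $O(\eps^2/\sigma_{\min}^2)$, where $\sigma_{\min}$ is the least singular value of the source embedding \citep{tu2016low, ariascastro2020perturbation, pumir2021generalized}.
This does not involve $D$, but one weak direction is enough to make it vacuous.
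\end{description}
Each kind is sharp for some embeddings.
In an application, however, one model is already at hand, and the relevant quantity is the largest error that can occur \emph{for that model}.
In Section~\ref{sec:theory}, we determine this quantity exactly.
We then turn to the distribution of the error across directions, which Frobenius bounds do not describe.
The operator norm of the residual, for instance, measures the error incurred by the worst linear readout of unit norm.

\paragraph{Contributions.}
Theorem~\ref{thm:exact}, our main result, is a formula for the worst-case Procrustes distance from any given embedding.
It shows that $D$ in the bound of \citeauthor{maystre2025when} can be replaced by the number of directions that a perturbation of size $\eps$ is able to erase, provided that there is at least one.
Theorem~\ref{thm:major} is a sharp majorization inequality for the residual.
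It yields the best dimension-based bound in every Schatten norm.
Theorem~\ref{thm:linear} yields the best constant in the conditioning-based bound for Schatten $p$-norms with $p \ge 2$.
For $1 \le p < 2$ it improves the known constant, but we do not claim optimality in that range.

\subsection{Preliminaries and notation}

The columns $\bm{x}_i$ and $\bm{y}_i$ of $\X, \Y \in \mathbf{R}^{D \times N}$ are the source and target embeddings of object $i$, and $\mathbf{E}_i$ is the average over $i = 1, \ldots, N$.
Let $\mathcal{O}_D$ be the orthogonal group, and let $\Q^\star$ be \emph{any} minimizer of $\norm{\Q\X - \Y}_F$ over $\Q \in \mathcal{O}_D$.
We define the residual and the Gram error as
\begin{align*}
\Res &\doteq \Q^\star \X - \Y,
& \E &\doteq \X^\Tr \X - \Y^\Tr \Y,
\end{align*}
so that $\norm{\Res}_F$ is the Procrustes distance.

The vector $\bm{s}$ lists the eigenvalues $s_1 \le \cdots \le s_D$ of $\X\X^\Tr$ in \emph{increasing} order.
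The singular values of $\Res$ are $d_1 \ge \cdots \ge d_D$.
Because $-\Y^\Tr\Y \preceq \E \preceq \X^\Tr\X$, the matrix $\E$ has at most $D$ eigenvalues of either sign.
We write $a_1 \ge \cdots \ge a_D$ for the positive eigenvalues of $\E$ and $b_1 \ge \cdots \ge b_D$ for those of $-\E$.
All lists are padded with zeros where needed.
Finally, $\norm{\cdot}_p$ is the $\ell_p$-norm of a vector or the Schatten $p$-norm of a matrix, i.e., the $\ell_p$-norm of its singular values.
The cases $p = 1, 2, \infty$ are the nuclear, Frobenius and operator norms.

\section{Related work}
\label{sec:relwork}

\paragraph{Square-root bounds.}
The inequality of \citet{powers1970free} and its extension by \citet{kittaneh1986inequalities} compare $(\X^\Tr\X)^{1/2}$ with $(\Y^\Tr\Y)^{1/2}$.
This amounts to aligning the embeddings in $\mathbf{R}^N$ rather than in $\mathbf{R}^D$.
For the Frobenius norm, the distinction does not matter.
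\citet{harvey2024what} obtain $\norm{\Res}_F^2 \le \norm{\E}_1$ in this way, and \citet{maystre2025when} obtain $\norm{\Res}_F^2 \le \sqrt{2D}\,\norm{\E}_F$.
The latter authors remark that their bound does not carry over to general Schatten norms.
In work on low-rank recovery, \citet[Lemma~6]{ge2017no} show that $\norm{\Res}_4^2 \le \sqrt{2}\,\norm{\E}_F$.
\citet{balan2022lipschitz} compare related metrics in the context of phase retrieval.

\paragraph{Linear bounds.}
\citet[Lemma~5.4]{tu2016low} prove that $\norm{\Res}_F^2 \le \norm{\E}_F^2 / (2(\sqrt{2} - 1) s_1)$.
For full-rank matrices with $\norm{\E}_F \le s_1/2$, \citet[Theorem~3.2]{pumir2021generalized} prove that $\norm{\Res}_F \le \sqrt{s_1/2}\,\big(1 - \sqrt{1 - 2\norm{\E}_F/s_1}\big)$, which is optimal to first order as $\E \to \bm{0}$.
\citet[Theorem~1]{ariascastro2020perturbation} treat all Schatten norms, using an orthogonal matrix that in general differs from $\Q^\star$.
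When $\norm{\E}_p \le s_1/2$, they obtain an error of at most $(1 + \sqrt{2}) \norm{\E}_p / \sqrt{s_1}$.
Their Remark~1 conjectures a smooth passage from linear to square-root behavior as $\X$ becomes singular.

\section{Exact bounds on the Procrustes distance}
\label{sec:theory}

Deleting the $k$ weakest principal directions of $\X$ changes its Gram matrix by $(s_1^2 + \cdots + s_k^2)^{1/2}$ in Frobenius norm.
For $\eps > 0$, we define the \emph{erasable dimension} as
\begin{align*}
K \doteq \max \big\{ k \in \{0, \ldots, D\} : s_1^2 + \cdots + s_k^2 \le \eps^2 \big\},
\end{align*}
and we set
\begin{align}
\label{eq:M}
M(\bm{s}, \eps) \doteq
\begin{cases}
s_1 - \sqrt{s_1^2 - \eps^2} & \text{if } K = 0, \\[2mm]
\displaystyle \max_{1 \le k \le K} \Bigg\{ \sum_{i=1}^k s_i + \sqrt{k \Big(\eps^2 - \sum_{i=1}^k s_i^2\Big)} \Bigg\} & \text{if } K \ge 1.
\end{cases}
\end{align}

\begin{theorem}
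\label{thm:exact}
Any $\X, \Y \in \mathbf{R}^{D \times N}$ with $\norm{\X^\Tr\X - \Y^\Tr\Y}_F \le \eps$ satisfy
\begin{align*}
\min_{\Q \in \mathcal{O}_D} \norm{\Q\X - \Y}_F^2 \le M(\bm{s}, \eps).
\end{align*}
If $N \ge 2D$, then for every $\X$ and every $\eps > 0$, some such $\Y$ attains equality.
\end{theorem}

\begin{proof}[Proof (sketch).]
Both errors depend only on the singular values of $\X$, $\Y$ and $\X\Y^\Tr$.
A majorization argument splits the problem into $D$ scalar problems.
In the $i$th one, a squared alignment error $w$ costs at least $s_i^2 + (w - s_i)\lvert w - s_i \rvert$ out of a total budget of $\eps^2$.
The resulting allocation problem is not convex, but exchange arguments solve it.
Appendix~\ref{app:exact} proves the bound, and Appendix~\ref{app:tightness} constructs $\Y$.
\end{proof}

The two cases in~\eqref{eq:M} describe the worst target.
If the budget cannot erase any direction, it is all spent on tilting and shrinking the weakest one.
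Otherwise, the $k$ weakest directions are erased and replaced by $k$ unrelated directions of equal strength.
The next corollary shows that $K$ determines the size of the error up to a constant.

\begin{corollary}
\label{thm:erasable}
If $K = 0$, then $\eps^2/(2s_1) \le M(\bm{s}, \eps) \le \eps^2/s_1$.
If $K \ge 1$, then
\begin{align*}
\tfrac{1}{3}\sqrt{2K}\,\eps \le M(\bm{s}, \eps) \le \sqrt{2K}\,\eps.
\end{align*}
Moreover, $M(\bm{s}, \eps) < \sqrt{2D}\,\eps$ unless $s_1 = \cdots = s_D = \eps/\sqrt{2D}$.
\end{corollary}

\begin{proof}
If $K = 0$, then $\eps < s_1$ and $M = \eps^2/(s_1 + \sqrt{s_1^2 - \eps^2}) < \eps$, which gives the claims.
Let $K \ge 1$.
The $k$th term in~\eqref{eq:M} is the sum of $s_1, \ldots, s_k$ and $k$ copies of $((\eps^2 - \sum_{i \le k} s_i^2)/k)^{1/2}$.
The squares of these $2k$ numbers sum to $\eps^2$.
By Cauchy--Schwarz, the term is at most $\sqrt{2k}\,\eps$, with equality only if all $2k$ numbers coincide.
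This proves the upper bound and the last claim.
For the lower bound, if $K = 1$ then $M = s_1 + \sqrt{\eps^2 - s_1^2} \ge \eps$.
If $K \ge 2$, take $k = \lfloor K/2 \rfloor$.
As $\bm{s}$ is increasing, $\sum_{i \le k} s_i^2 \le k\eps^2/K$, and so $M^2 \ge k(K - k)\eps^2/K \ge 2K\eps^2/9$.
\end{proof}

Theorem~\ref{thm:exact} can also be stated per object, in a form that does not involve $N$.

\begin{corollary}
\label{thm:average}
Let $\bm{\mu}$ list the eigenvalues of $\mathbf{E}_i[\bm{x}_i\bm{x}_i^\Tr]$ in increasing order, and let $\delta > 0$.
If $\mathbf{E}_{i,j}[(\bm{x}_i^\Tr\bm{x}_j - \bm{y}_i^\Tr\bm{y}_j)^2] \le \delta^2$, then $\mathbf{E}_i[\norm{\Q^\star\bm{x}_i - \bm{y}_i}_2^2] \le M(\bm{\mu}, \delta)$.
\end{corollary}

\begin{proof}
We have $\bm{s} = N\bm{\mu}$, $\norm{\E}_F \le N\delta$ and $M(N\bm{\mu}, N\delta) = N M(\bm{\mu}, \delta)$.
\end{proof}

\paragraph{Beyond the Frobenius norm.}
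Although $\Q^\star$ is chosen to minimize the Frobenius norm, the entire spectrum of its residual is controlled by that of the Gram error.

\begin{theorem}
\label{thm:major}
For all $\X, \Y \in \mathbf{R}^{D \times N}$ and $k = 1, \ldots, D$,
\begin{align*}
\sum_{i=1}^k d_i^2 \le \sum_{i=1}^k (a_i + b_i).
\end{align*}
\end{theorem}

\begin{proof}[Proof (sketch).]
After alignment, a small perturbation and a change of basis in $\mathbf{R}^N$, each column of $\Y$ is a nonnegative multiple of the corresponding column of $\X$.
A Schur product argument charges the columns that shrink to the positive eigenvalues of $\E$, and the columns that grow to the negative ones.
See Appendix~\ref{app:major}.
\end{proof}

\begin{corollary}
\label{thm:schatten}
Let $1 \le q \le \infty$ and $1 \le p \le 2q$.
If $\norm{\X^\Tr\X - \Y^\Tr\Y}_q \le \eps$, then
\begin{align*}
\norm{\Q^\star\X - \Y}_p \le 2^{\frac{1}{2} - \frac{1}{2q}} \, D^{\frac{1}{p} - \frac{1}{2q}} \sqrt{\eps}.
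\end{align*}
\end{corollary}

\begin{proof}
H\"older's inequality gives $\norm{\Res}_p \le D^{1/p - 1/(2q)} \norm{\Res}_{2q}$.
Theorem~\ref{thm:major} is a weak majorization, so $\norm{\Res}_{2q}^2 \le \norm{\bm{a} + \bm{b}}_q \le \norm{\bm{a}}_q + \norm{\bm{b}}_q \le 2^{1 - 1/q}\norm{\E}_q$.
\end{proof}

The case $p = q = 2$ is the theorem of \citet{maystre2025when}.
The case $p = q = \infty$ reads $\norm{\Res}_\infty \le \sqrt{2\norm{\E}_\infty}$, with no dependence on dimension or conditioning.
Our last result gives the linear counterparts of these bounds.
For $2 \le p \le \infty$, let
\begin{align*}
\kappa_p \doteq \max_{0 \le r \le 1} \frac{\sqrt{1 + r}}{\norm{(1, r)}_p},
\qquad \text{so that} \qquad
\frac{1}{\sqrt{2(\sqrt{2} - 1)}} = \kappa_2 \le \kappa_p \le \kappa_\infty = \sqrt{2}.
\end{align*}

\begin{theorem}
\label{thm:linear}
Suppose that $s_1 > 0$ and $\norm{\X^\Tr\X - \Y^\Tr\Y}_p \le \eps$.
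\begin{enumerate}
\item[(a)] If $2 \le p \le \infty$, then $\norm{\Q^\star\X - \Y}_p \le \kappa_p\,\eps/\sqrt{s_1}$.
\item[(b)] If $1 \le p < 2$, then $\norm{\Q^\star\X - \Y}_p \le 2\eps/\sqrt{s_1}$.
\item[(c)] If $p = \infty$ and $\eps \le s_1$, then $\norm{\Q^\star\X - \Y}_\infty \le \sqrt{s_1 + \eps} - \sqrt{s_1 - \eps}$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof (sketch).]
Part~(a) compares $\E$ and $\Res$ entry by entry in the singular bases of $\Res$.
Part~(b) solves a Sylvester equation for $\Res$.
Part~(c) takes the matrix square root of two Schur complement inequalities and adds the results.
See Appendix~\ref{app:linear}.
\end{proof}

Appendix~\ref{app:tightness} shows that, apart from~(b), these results are sharp when $N \ge 2D$.
Theorem~\ref{thm:major} is attained for every $\bm{a}$ and $\bm{b}$, and Corollary~\ref{thm:schatten} for every $D$, $p$ and $q$.
The constant in~(a) is attained for every $\X$ with $s_1 > 0$, and~(c) is attained for every such $\X$ and every $\eps \le s_1$.
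In the last three cases, no other orthogonal matrix does better than $\Q^\star$ on the extremal pair.

\paragraph{Comparison to prior work.}
For $N \ge 2D$, Theorem~\ref{thm:exact} is attained for each $\X$ and $\eps$.
No bound that depends only on $\X$ and $\eps$ can then be smaller.
This applies in particular to the minimum of the bounds of \citet{maystre2025when}, \citet{tu2016low} and \citet{pumir2021generalized}.

Three further special cases of our results were known.
The case $k = D$ of Theorem~\ref{thm:major} is the inequality of \citet{harvey2024what}, the case $(p, q) = (4, 2)$ of Corollary~\ref{thm:schatten} is that of \citet{ge2017no}, and the case $p = 2$ of Theorem~\ref{thm:linear}(a) is that of \citeauthor{tu2016low}

For general $p$, let $\eps = \norm{\E}_p > 0$, $u = \eps/\sqrt{s_1}$ and $v = D^{1/(2p)}\sqrt{\eps}$.
The full bound of \citet{ariascastro2020perturbation} is $u + \min\{u/\sqrt{1 - \eps/s_1}, v\}$ if $\eps < s_1$, and $u + v$ otherwise.
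Corollary~\ref{thm:schatten} and Theorem~\ref{thm:linear} give at most $\min\{2u, \sqrt{2}v\} \le u + \min\{u, v/\sqrt{2}\}$, which is strictly smaller in all cases.
As for the transition that they conjecture, Corollary~\ref{thm:schatten} provides its singular end for every $p$, and Theorem~\ref{thm:exact} describes all of it for $p = 2$.

\section{Worked examples}
\label{sec:examples}

We illustrate~\eqref{eq:M} on two families of spectra.
These are evaluations of the formula, not experiments on trained models.

\paragraph{A few weak directions.}
Suppose that $s_1 = \cdots = s_m = 0$ and $\eps < s_{m+1}$ for some $1 \le m < D$.
Then $M = \sqrt{m}\,\eps$, whatever the dimension.
The conditioning-based bounds do not apply, and the dimension-based bound is too large by a factor of $\sqrt{2D/m}$.
Table~\ref{tab:examples} shows that the gap persists when the weak direction is small but nonzero.

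\begin{table}[h]
\centering
\caption{Bounds on $\norm{\Res}_F^2$ for $D = 768$ and $\eps = 1/2$.}
\label{tab:examples}
\vspace{2mm}
\begin{tabular}{lcccc}
\toprule
Spectrum $\bm{s}$ & \citeauthor{tu2016low} & \citeauthor{pumir2021generalized} & \citeauthor{maystre2025when} & Theorem~\ref{thm:exact} \\
\midrule
$(1, 1, \ldots, 1)$    & 0.302 & 0.500 & 19.6 & 0.134 \\
$(0.01, 1, \ldots, 1)$ & 30.2  & n/a   & 19.6 & 0.510 \\
$(0, 1, \ldots, 1)$    & n/a   & n/a   & 19.6 & 0.500 \\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Intermediate exponents.}
Let $s_i = i^\gamma$ with $\gamma > 0$, and let $1 \le \eps \le \norm{\bm{s}}_2$.
Up to constants that depend only on $\gamma$, we have $K \asymp \eps^{2/(2\gamma + 1)}$.
By Corollary~\ref{thm:erasable}, the worst-case Procrustes distance is $\sqrt{M} \asymp \eps^{(\gamma + 1)/(2\gamma + 1)}$.
Every exponent between $1/2$ and $1$ thus occurs for some spectrum, whereas the earlier bounds capture only the two endpoints.

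\section{Conclusion \& future work}

The worst-case error of Procrustes alignment is an explicit function of the bottom of the source spectrum, and its order is set by the erasable dimension.
The same transformation also achieves the best dimension-based guarantee in every Schatten norm.

Three questions remain open.
We do not know the optimal constant in Theorem~\ref{thm:linear}(b).
We do not know the exact worst case for $N < 2D$, where Theorem~\ref{thm:exact} is only shown to be an upper bound.
Finally, apart from Theorem~\ref{thm:linear}(c), we have no analogue of~\eqref{eq:M} for $p \ne 2$.

\clearpage
\appendix
\section{Proofs and additional theory}

Sections~\ref{app:exact} to~\ref{app:linear} prove the upper bounds in the three theorems, and Section~\ref{app:tightness} gives the extremal examples.

For nonnegative vectors, $\bm{u} \prec_w \bm{v}$ means that, for every $k$, the sum of the $k$ largest entries of $\bm{u}$ is at most that of $\bm{v}$.
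We use the following textbook facts \citep[see][]{bhatia1997matrix}.
\begin{enumerate}
\item[(F1)] If $\bm{u} \prec_w \bm{v}$, then $\norm{\bm{u}}_p \le \norm{\bm{v}}_p$ for $1 \le p \le \infty$.
\item[(F2)] With singular values in decreasing order, $(\sigma_i(\bm{AB}))_i \prec_w (\sigma_i(\bm{A})\sigma_i(\bm{B}))_i$.
In particular, $\tr(\bm{AB}) \le \sum_i \sigma_i(\bm{A})\sigma_i(\bm{B})$.
\item[(F3)] The sum of the $k$ largest eigenvalues of a symmetric $\bm{A}$ is the maximum of $\tr(\bm{GA})$ over $\bm{0} \preceq \bm{G} \preceq \I$ with $\tr \bm{G} = k$.
An orthogonal projection attains the maximum.
\item[(F4)] The entrywise product $\bm{A} \circ \bm{B}$ of positive semidefinite matrices is positive semidefinite.
\item[(F5)] If $\bm{0} \preceq \bm{A} \preceq \bm{B}$, then $\bm{A}^{1/2} \preceq \bm{B}^{1/2}$.
If also $\bm{A} \succ \bm{0}$, then $\bm{B}^{-1} \preceq \bm{A}^{-1}$.
\end{enumerate}

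Minimizing $\norm{\Q\X - \Y}_F$ means maximizing $\tr(\Q\X\Y^\Tr)$.
The maximum is $\norm{\X\Y^\Tr}_1$, and $\Q$ attains it if and only if $\Q\X\Y^\Tr$ is symmetric positive semidefinite.
Replacing $\X$ by $\Q^\star\X$ changes neither $\E$ nor $\bm{s}$.
In Sections~\ref{app:exact} to~\ref{app:linear}, we therefore assume that
\begin{align}
\label{eq:aligned}
\Res &= \X - \Y,
& \bm{C} &\doteq \X\Y^\Tr = \Y\X^\Tr \succeq \bm{0}.
\end{align}
We also write $\bm{P} \doteq \X\X^\Tr$, $\bm{R} \doteq \Y\Y^\Tr$ and $\bm{L} \doteq \X\Res^\Tr = \bm{P} - \bm{C}$.
The matrix $\bm{L}$ is symmetric, and $\Res\Res^\Tr = \bm{P} + \bm{R} - 2\bm{C}$.

\subsection{Proof of Theorem~\ref{thm:exact}}
\label{app:exact}

For $w \ge 0$, define the cost of direction $i$ as
\begin{align*}
g_i(w) \doteq s_i^2 + (w - s_i)\lvert w - s_i \rvert =
\begin{cases}
2 s_i w - w^2 & \text{if } w \le s_i, \\
w^2 - 2 s_i (w - s_i) & \text{if } w \ge s_i.
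\end{cases}
\end{align*}
We have $g_i(0) = 0$ and $g_i'(w) = 2\lvert w - s_i \rvert$, so $g_i$ is strictly increasing and unbounded.
The first lemma reduces the matrix problem to these scalar costs.

\begin{lemma}
\label{lem:reduce}
There are $w_1, \ldots, w_D \ge 0$ such that $\sum_i w_i = \norm{\Res}_F^2$ and $\sum_i g_i(w_i) \le \norm{\E}_F^2$.
\end{lemma}

\begin{proof}
Let $t_1 \le \cdots \le t_D$ and $c_1 \le \cdots \le c_D$ be the eigenvalues of $\bm{R}$ and $\bm{C}$.
Expanding the norms gives
\begin{align}
\label{eq:expand}
\norm{\Res}_F^2 &= \sum_i (s_i + t_i - 2c_i),
& \norm{\E}_F^2 &= \sum_i (s_i^2 + t_i^2 - 2c_i^2).
\end{align}
Define $\hat{c}_1, \ldots, \hat{c}_D$ through their tail sums,
\begin{align*}
\sum_{i \ge j} \hat{c}_i = \min\Big\{ \sum_{i \ge j} \sqrt{s_i t_i}, \ \tr \bm{C} \Big\}, \qquad j = 1, \ldots, D.
\end{align*}
Then $0 \le \hat{c}_i \le \sqrt{s_i t_i}$.
By (F2) applied to $\bm{C} = \X\Y^\Tr$, we have $\sum_{i \ge j} c_i \le \sum_{i \ge j} \hat{c}_i$ for all $j$, with equality for $j = 1$.
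Summation by parts, with $c_0 = 0$, gives
\begin{align*}
\sum_i c_i (\hat{c}_i - c_i) = \sum_j (c_j - c_{j-1}) \sum_{i \ge j} (\hat{c}_i - c_i) \ge 0.
\end{align*}
Since $\hat{c}_i^2 - c_i^2 \ge 2c_i(\hat{c}_i - c_i)$, it follows that $\sum_i \hat{c}_i^2 \ge \sum_i c_i^2$.

Let $w_i \doteq s_i + t_i - 2\hat{c}_i \ge 0$.
These numbers sum to $\norm{\Res}_F^2$.
With $z_i \doteq w_i - s_i = t_i - 2\hat{c}_i$,
\begin{align*}
t_i^2 - 2\hat{c}_i^2 = z_i^2 + 4 z_i \hat{c}_i + 2\hat{c}_i^2 = 2(z_i + \hat{c}_i)^2 - z_i^2.
\end{align*}
The middle expression is at least $z_i^2$ if $z_i \ge 0$, and the last one is always at least $-z_i^2$.
Hence $s_i^2 + t_i^2 - 2\hat{c}_i^2 \ge g_i(w_i)$.
Summing over $i$ and using~\eqref{eq:expand} completes the proof.
\end{proof}

The second lemma solves the allocation problem.

\begin{lemma}
\label{lem:allocate}
Let $\eps > 0$.
If $w_1, \ldots, w_D \ge 0$ and $\sum_i g_i(w_i) \le \eps^2$, then $\sum_i w_i \le M(\bm{s}, \eps)$.
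\end{lemma}

\begin{proof}
The feasible set is compact, so $\sum_i w_i$ has a maximum $m > 0$ on it.
Note that
\begin{align}
\label{eq:noslack}
\text{every } \bm{w} \ge \bm{0} \text{ with } \textstyle\sum_i w_i = m \text{ has cost } \sum_i g_i(w_i) \ge \eps^2,
\end{align}
since otherwise one could increase a coordinate and remain feasible.
Among all maximizers, choose $\bm{w}$ so that the sum of the indices in its support $\{i : w_i > 0\}$ is minimal.
Let $z_i \doteq w_i - s_i$.

\emph{Step 1: the support is $\{1, \ldots, k\}$ for some $k \ge 1$.}
Otherwise there are $i < j$ with $w_i = 0 < w_j$.
Suppose first that $h \doteq w_j - s_i - s_j > 0$.
Replacing $(w_i, w_j)$ by $(s_i + h/2, s_j + h/2)$ preserves their sum.
It strictly lowers their cost, from $s_j^2 + (s_i + h)^2$ to $s_i^2 + s_j^2 + h^2/2$, which contradicts~\eqref{eq:noslack}.
Hence $w_j \le s_i + s_j$.
In this range, $g_i(w_j) \le g_j(w_j)$:
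\begin{itemize}
\item if $w_j \le s_i$, then $g_j(w_j) - g_i(w_j) = 2(s_j - s_i)w_j \ge 0$;
\item if $s_i \le w_j \le s_j$, then $g_i(w_j) \le w_j^2 \le g_j(w_j)$;
\item if $s_j \le w_j \le s_i + s_j$, then $g_j(w_j) - g_i(w_j) = 2(s_j - s_i)(s_i + s_j - w_j) \ge 0$.
\end{itemize}
Swapping $w_i$ and $w_j$ thus gives a maximizer with a smaller index sum, a contradiction.

\emph{Step 2: if $k \ge 2$, then $z_i \ge 0$ for all $i \le k$.}
Suppose that $z_i < 0$ for some $i \le k$, and pick $j \le k$ with $j \ne i$.
By~\eqref{eq:noslack}, the function $f(\tau) \doteq g_i(w_i + \tau) + g_j(w_j - \tau)$ attains its minimum over $[-w_i, w_j]$ at the interior point $\tau = 0$.
So $f'(0) = 0$, that is, $\lvert z_i \rvert = \lvert z_j \rvert$.
If $z_j = z_i$, then $f''(0) = -4$, which is impossible at a minimum.
If $z_j = -z_i$, then $f$ is constant, because $z \mapsto z\lvert z \rvert$ is odd.
Taking $\tau = -w_i$ then gives a maximizer with $i$ removed from the support, again a contradiction.

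\emph{Step 3: conclusion.}
By~\eqref{eq:noslack}, the cost of $\bm{w}$ is exactly $\eps^2$.
If $k = 1$ and $z_1 < 0$, then $\eps^2 = s_1^2 - z_1^2$.
In this case $K = 0$ and $m = s_1 - \sqrt{s_1^2 - \eps^2}$.
In all other cases $z_1, \ldots, z_k \ge 0$, so that $\eps^2 = \sum_{i \le k} (s_i^2 + z_i^2)$.
Then $k \le K$, and Cauchy--Schwarz gives
\begin{align*}
m = \sum_{i \le k} s_i + \sum_{i \le k} z_i \le \sum_{i \le k} s_i + \sqrt{k\Big(\eps^2 - \sum_{i \le k} s_i^2\Big)} \le M(\bm{s}, \eps).
\end{align*}
This proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Apply Lemma~\ref{lem:allocate} to the numbers given by Lemma~\ref{lem:reduce}.
The equality statement is proved in Section~\ref{app:tightness}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:major}}
\label{app:major}

The next lemma also bounds $\bm{L}$, which we need for Theorem~\ref{thm:linear}.
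Its proof borrows two known tools.
The matrix $\bm{T}$ is a low-rank version of the optimal transport map between centered Gaussians \citep[see][]{bhatia2019bures}.
The fact that a Schur product with a correlation matrix contracts the spectrum in the majorization order is due to \citet{bapat1985majorization}.

\begin{lemma}
\label{lem:split}
Under~\eqref{eq:aligned}, every orthogonal projection $\bm{\Pi} \in \mathbf{R}^{D \times D}$ of rank $k$ satisfies
\begin{align*}
\tr(\bm{\Pi}\Res\Res^\Tr) &\le \sum_{i \le k} (a_i + b_i),
& -\sum_{i \le k} b_i &\le \tr(\bm{\Pi}\bm{L}) \le \sum_{i \le k} a_i.
\end{align*}
\end{lemma}

\begin{proof}
Appending the block $\eta\I_D$ to the columns of both $\X$ and $\Y$ turns $\bm{C}$ into $\bm{C} + \eta^2\I$ and leaves $\Res\Res^\Tr$ and $\bm{L}$ unchanged.
As $\eta \to 0$, the new $a_i$ and $b_i$ converge to the old ones.
We may thus assume that $\bm{C} \succ \bm{0}$.

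Let $\bm{T} \doteq \Y^\Tr\bm{C}^{-1}\Y \succeq \bm{0}$, so that $\X\bm{T} = \Y$.
Multiplying $\X$ and $\Y$ on the right by the same orthogonal matrix changes none of the quantities in the lemma.
We may thus assume that $\bm{T}$ is diagonal, with entries $\rho_j \ge 0$.
Then
\begin{align*}
\bm{y}_j &= \rho_j\bm{x}_j,
& E_{jl} &= (1 - \rho_j\rho_l)\,\bm{x}_j^\Tr\bm{x}_l,
\end{align*}
and so $\Res\Res^\Tr = \sum_j (1 - \rho_j)^2\bm{x}_j\bm{x}_j^\Tr$ and $\bm{L} = \sum_j (1 - \rho_j)\bm{x}_j\bm{x}_j^\Tr$.
Define
\begin{align*}
\bm{U} &\doteq \sum_{j : \rho_j < 1} (1 - \rho_j^2)\,\bm{x}_j\bm{x}_j^\Tr,
& \bm{V} &\doteq \sum_{j : \rho_j > 1} (\rho_j^2 - 1)\,\bm{x}_j\bm{x}_j^\Tr.
\end{align*}
For $\rho \ge 0$, both $(1 - \rho)^2$ and $\lvert 1 - \rho \rvert$ are at most $\lvert 1 - \rho^2 \rvert$.
Hence $\Res\Res^\Tr \preceq \bm{U} + \bm{V}$ and $-\bm{V} \preceq \bm{L} \preceq \bm{U}$.
It remains to show that $\tr(\bm{\Pi}\bm{U}) \le \sum_{i \le k} a_i$ and $\tr(\bm{\Pi}\bm{V}) \le \sum_{i \le k} b_i$.

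Let $J \doteq \{j : \rho_j < 1\}$, which we may assume to be nonempty.
Let $\bm{Z}$ have columns $(1 - \rho_j^2)^{1/2}\bm{x}_j$ for $j \in J$, and let $\E_J$ be the principal submatrix of $\E$ on $J$.
Then $\bm{U} = \bm{Z}\bm{Z}^\Tr$ and $\bm{Z}^\Tr\bm{Z} = \bm{H} \circ \E_J$, where
\begin{align*}
H_{jl} \doteq \frac{(1 - \rho_j^2)^{1/2}(1 - \rho_l^2)^{1/2}}{1 - \rho_j\rho_l}
= \sum_{n \ge 0} \rho_j^n (1 - \rho_j^2)^{1/2} \cdot \rho_l^n (1 - \rho_l^2)^{1/2}.
\end{align*}
The matrix $\bm{H}$ has unit diagonal, and the series shows that it is positive semidefinite.
Since $\bm{Z}\bm{Z}^\Tr$ and $\bm{Z}^\Tr\bm{Z}$ share their nonzero eigenvalues, (F3) provides an orthogonal projection $\bm{\Pi}'$ of rank $k' = \min\{k, \lvert J \rvert\}$ with
\begin{align*}
\tr(\bm{\Pi}\bm{U}) \le \tr\big(\bm{\Pi}'(\bm{H} \circ \E_J)\big) = \tr\big((\bm{H} \circ \bm{\Pi}')\E_J\big).
\end{align*}
The matrix $\bm{H} \circ \bm{\Pi}'$ has trace $k'$, and (F4) gives $\bm{0} \preceq \bm{H} \circ \bm{\Pi}' \preceq \bm{H} \circ \I = \I$.
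Padding it with zeros and applying (F3) to $\E$ bounds the right-hand side by $\sum_{i \le k} a_i$.

Finally, $\bm{V} = \sum_{j : \rho_j > 1} (1 - \rho_j^{-2})\bm{y}_j\bm{y}_j^\Tr$, and $-E_{jl} = (1 - \rho_j^{-1}\rho_l^{-1})\bm{y}_j^\Tr\bm{y}_l$ whenever $\rho_j, \rho_l > 1$.
The same argument, with $(\bm{y}_j, \rho_j^{-1}, -\E)$ in place of $(\bm{x}_j, \rho_j, \E)$, gives the bound on $\bm{V}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:major}]
In Lemma~\ref{lem:split}, let $\bm{\Pi}$ project onto $k$ leading eigenvectors of $\Res\Res^\Tr$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:linear}}
\label{app:linear}

In this section $s_1 > 0$, and so $N \ge D$.
Let $\bm{S} \doteq \X + \Y$.
By~\eqref{eq:aligned},
\begin{align}
\label{eq:S}
2\E &= \Res^\Tr\bm{S} + \bm{S}^\Tr\Res,
& \bm{S}\Res^\Tr &= 2\bm{L} - \Res\Res^\Tr,
& \bm{S}\bm{S}^\Tr &= \Res\Res^\Tr + 4\bm{C}.
\end{align}
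In particular, $\bm{S}\Res^\Tr$ is symmetric.
We may multiply $\X$ and $\Y$ by the same orthogonal matrices on either side, as this preserves~\eqref{eq:aligned} and all spectra involved.

\begin{lemma}
\label{lem:quadratic}
Let $\sqrt{2} - 1 \le r \le 1$, $\alpha \doteq 1 + r/2$ and $\beta \doteq 1/(2r)$.
For $k = 1, \ldots, D$,
\begin{align*}
s_1 \sum_{i \le k} d_i^2 \le \sum_{i \le k} (\alpha a_i^2 + \beta b_i^2).
\end{align*}
\end{lemma}

\begin{proof}
Choose coordinates in which $\Res = [\diag(d_1, \ldots, d_D) \;\; \bm{0}]$, and let $\ell_i \doteq L_{ii}$.
Let $\E'$ agree with $\E$ in the first $k$ rows and the first $k$ columns, and be zero elsewhere.
We bound $\norm{\E'}_F$ from above and from below.

The quadratic form of $\E'$ vanishes on a subspace of codimension $k$.
Its positive and negative parts $\E'_+, \E'_- \succeq \bm{0}$ thus have rank at most $k$.
Define $\E_\pm$ likewise.
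By (F2) and Cauchy--Schwarz,
\begin{align}
\label{eq:above}
\norm{\E'}_F^2 = \tr(\E'\E) \le \tr(\E'_+\E_+) + \tr(\E'_-\E_-)
\le \norm{\E'}_F \Big( \sum_{i \le k} (a_i^2 + b_i^2) \Big)^{1/2}.
\end{align}

Next, let $\bm{F} \doteq \Res^\Tr\bm{S}$, so that $2E_{ij} = F_{ij} + F_{ji}$.
We have $F_{ij} = d_i S_{ij}$ for $i \le D$, and $F_{ij} = 0$ for $i > D$.
The symmetry of $\bm{S}\Res^\Tr$ means that $S_{ij}d_j = S_{ji}d_i$ for $i, j \le D$.
Hence $F_{ij}F_{ji} \ge 0$ for all $i, j$.
It follows that $4E_{ij}^2 \ge F_{ij}^2 + F_{ji}^2$, with a surplus of $2F_{ii}^2$ when $i = j$.
Summing over the pairs with $\min\{i, j\} \le k$ gives
\begin{align*}
\norm{\E'}_F^2 \ge \frac{1}{2} \sum_{i \le k} \Big( F_{ii}^2 + \sum_{j=1}^N F_{ij}^2 \Big).
\end{align*}
By~\eqref{eq:S}, $F_{ii} = 2\ell_i - d_i^2$ and $\sum_j F_{ij}^2 = d_i^2(d_i^2 + 4C_{ii})$.
Substituting these values and using~\eqref{eq:above}, we obtain
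\begin{align}
\label{eq:energy}
\sum_{i \le k} e_i \le \sum_{i \le k} (a_i^2 + b_i^2),
\qquad \text{where } e_i \doteq 2C_{ii}d_i^2 + \ell_i^2 + (d_i^2 - \ell_i)^2.
\end{align}

Let $\ell_i^+ \doteq \max\{\ell_i, 0\}$.
By Lemma~\ref{lem:split}, any $m$ diagonal entries of $\bm{L}$ sum to at most $a_1 + \cdots + a_m$.
So $(\ell_1^+, \ldots, \ell_k^+) \prec_w (a_1, \ldots, a_k)$, and (F1) gives
\begin{align}
\label{eq:ell}
\sum_{i \le k} (\ell_i^+)^2 \le \sum_{i \le k} a_i^2.
\end{align}

The range of $r$ ensures that $\alpha \ge \beta \ge 1/2$.
We claim that
\begin{align}
\label{eq:pointwise}
s_1 d_i^2 \le (C_{ii} + \ell_i)\,d_i^2 \le \beta e_i + (\alpha - \beta)(\ell_i^+)^2.
\end{align}
The first inequality holds because $\bm{C} + \bm{L} = \bm{P} \succeq s_1\I$.
For the second, $C_{ii} \ge 0$ gives $C_{ii}d_i^2 \le 2\beta C_{ii}d_i^2$, which settles the case $\ell_i \le 0$.
If $\ell_i > 0$, the AM--GM inequality gives in addition
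\begin{align*}
\ell_i d_i^2 = \ell_i^2 + \ell_i(d_i^2 - \ell_i) \le \alpha\ell_i^2 + \beta(d_i^2 - \ell_i)^2.
\end{align*}
The lemma follows by summing~\eqref{eq:pointwise} over $i \le k$ and applying~\eqref{eq:energy} and~\eqref{eq:ell}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:linear}(a)]
By Lemma~\ref{lem:quadratic}, (F1) and the triangle inequality in $\ell_{p/2}$,
\begin{align*}
s_1\norm{\Res}_p^2 \le \alpha\norm{\bm{a}}_p^2 + \beta\norm{\bm{b}}_p^2.
\end{align*}
If $p = \infty$, take $r = 1$, so that $\alpha + \beta = 2 = \kappa_\infty^2$.
If $p < \infty$, choose $r \in [\sqrt{2} - 1, 1]$ with $r^{p-2}(r^2 + 2r) = 1$.
This is possible because the left-hand side is at most $1$ at $r = \sqrt{2} - 1$ and equals $3$ at $r = 1$.
For this $r$, we have $\beta = \alpha r^{p-2}$ and $\alpha(1 + r^p) = \alpha + \beta r^2 = 1 + r$.
By H\"older's inequality,
\begin{align*}
\alpha\big(\norm{\bm{a}}_p^2 + r^{p-2}\norm{\bm{b}}_p^2\big)
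\le \alpha(1 + r^p)^{1 - 2/p}\big(\norm{\bm{a}}_p^p + \norm{\bm{b}}_p^p\big)^{2/p}
= \frac{1 + r}{(1 + r^p)^{2/p}}\,\norm{\E}_p^2,
\end{align*}
which is at most $\kappa_p^2\eps^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:linear}(b)]
We use the classical method of solving a Sylvester equation by an integral \citep[Section~VII.2]{bhatia1997matrix}.
By~\eqref{eq:S} and the symmetry of $\bm{S}\Res^\Tr$,
\begin{align*}
2\bm{S}\E = \bm{S}\bm{S}^\Tr\Res + \Res\bm{S}^\Tr\bm{S}.
\end{align*}
Choose coordinates in which $\bm{S} = [\diag(\tau_1, \ldots, \tau_D) \;\; \bm{0}]$ with $\tau_i \ge 0$, and set $\tau_j = 0$ for $j > D$.
Since $\bm{S}\bm{S}^\Tr = \bm{P} + \bm{R} + 2\bm{C} \succeq s_1\I$, we have $\tau_i \ge \sqrt{s_1}$ for $i \le D$.
The equation becomes
\begin{align*}
\Delta_{ij} = \frac{2\tau_i}{\tau_i^2 + \tau_j^2}\,E_{ij} = 2\int_0^\infty e^{-\tau_i t}\,E_{ij}\cos(\tau_j t)\,dt,
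\qquad i \le D, \ j \le N.
\end{align*}
As a matrix, the integrand consists of the first $D$ rows of $\E$, multiplied on the left and on the right by diagonal matrices of operator norm at most $e^{-\sqrt{s_1}t}$ and $1$.
Its Schatten $p$-norm is thus at most $e^{-\sqrt{s_1}t}\eps$, and integrating gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:linear}(c)]
Corollary~\ref{thm:schatten} covers $\eps = 0$ and $\eps = s_1$, so let $0 < \eps < s_1$.
From $\Y^\Tr\Y \preceq \X^\Tr\X + \eps\I$ we get $\Y(\X^\Tr\X + \eps\I)^{-1}\Y^\Tr \preceq \I$.
Substituting the identity $\eps(\X^\Tr\X + \eps\I)^{-1} = \I - \X^\Tr(\bm{P} + \eps\I)^{-1}\X$ yields
\begin{align}
\label{eq:plus}
\bm{R} - \eps\I \preceq \bm{C}(\bm{P} + \eps\I)^{-1}\bm{C}.
\end{align}
Exchanging $\X$ and $\Y$ gives $\bm{P} - \eps\I \preceq \bm{C}(\bm{R} + \eps\I)^{-1}\bm{C}$.
The left-hand side is positive definite, so $\bm{C}$ is invertible.
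Inverting by (F5) and multiplying by $\bm{C}$ on both sides yields
\begin{align}
\label{eq:minus}
\bm{R} + \eps\I \preceq \bm{C}(\bm{P} - \eps\I)^{-1}\bm{C}.
\end{align}
Write $\bm{P}_\pm \doteq \bm{P} \pm \eps\I$, and note that $\bm{P}_\pm - \bm{C} = \pm(\eps\I \pm \bm{L})$.
For either sign, \eqref{eq:plus} and~\eqref{eq:minus} give
\begin{align*}
\Res\Res^\Tr
\preceq \bm{P}_\pm - 2\bm{C} + \bm{C}\bm{P}_\pm^{-1}\bm{C}
= (\bm{P}_\pm - \bm{C})\bm{P}_\pm^{-1}(\bm{P}_\pm - \bm{C})
\preceq \frac{(\eps\I \pm \bm{L})^2}{s_1 \pm \eps}.
\end{align*}
Lemma~\ref{lem:split} with $k = 1$ shows that $\eps\I \pm \bm{L} \succeq \bm{0}$.
By (F5), $\sqrt{s_1 \pm \eps}\,(\Res\Res^\Tr)^{1/2} \preceq \eps\I \pm \bm{L}$.
Adding these two inequalities cancels $\bm{L}$ and leaves
\begin{align*}
\norm{\Res}_\infty \le \frac{2\eps}{\sqrt{s_1 + \eps} + \sqrt{s_1 - \eps}} = \sqrt{s_1 + \eps} - \sqrt{s_1 - \eps},
\end{align*}
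as claimed.
\end{proof}

\subsection{Tightness of the upper bounds}
\label{app:tightness}

Let $N \ge 2D$.
Any $\X$ has a singular value decomposition $\X = \sum_{i \le D} \sqrt{s_i}\,\bm{u}_i\bm{v}_i^\Tr$.
Extend $\bm{v}_1, \ldots, \bm{v}_D$ by $\bm{v}'_1, \ldots, \bm{v}'_D$ to an orthonormal family in $\mathbf{R}^N$.
For $t_i \ge 0$ and $\theta_i \in [0, \pi/2]$, let
\begin{align*}
\Y = \sum_{i \le D} \sqrt{t_i}\,\bm{u}_i(\cos\theta_i\,\bm{v}_i + \sin\theta_i\,\bm{v}'_i)^\Tr.
\end{align*}
Then $\X\Y^\Tr = \sum_i \sqrt{s_i t_i}\cos\theta_i\,\bm{u}_i\bm{u}_i^\Tr \succeq \bm{0}$, so $\Q^\star = \I$ is a minimizer.
By~\eqref{eq:expand},
\begin{align*}
\norm{\Res}_F^2 &= \sum_i \big(s_i + t_i - 2\sqrt{s_i t_i}\cos\theta_i\big),
& \norm{\E}_F^2 &= \sum_i \big(s_i^2 + t_i^2 - 2 s_i t_i\cos^2\theta_i\big).
\end{align*}
Unless stated otherwise, we take $t_i = s_i$ and $\theta_i = 0$, which contributes nothing to either sum.

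\paragraph{Theorem~\ref{thm:exact}.}
If $K = 0$, take $t_1 = \sqrt{s_1^2 - \eps^2}$ and $\cos^2\theta_1 = t_1/s_1$.
Then $\norm{\E}_F^2 = s_1^2 - t_1^2 = \eps^2$ and $\norm{\Res}_F^2 = s_1 - t_1 = M(\bm{s}, \eps)$.
If $K \ge 1$, let $k$ attain the maximum in~\eqref{eq:M}.
For $i \le k$, take $\theta_i = \pi/2$ and $t_i = ((\eps^2 - \sum_{j \le k} s_j^2)/k)^{1/2}$.
Again, $\norm{\E}_F = \eps$ and $\norm{\Res}_F^2 = M(\bm{s}, \eps)$.

\paragraph{Theorem~\ref{thm:linear}(a) and (c).}
We modify only the first direction, with $t_1 \le s_1$.
Then $\Res$ has rank at most one, so $\norm{\Res}_p = \norm{\Res}_F$ for all $p$.
No other $\Q \in \mathcal{O}_D$ does better.
Indeed, the unit vector $\bm{u} = \Q\bm{u}_1$ satisfies $\norm{\Y^\Tr\bm{u}}_2^2 \ge t_1$ and $\bm{u}^\Tr\Y\bm{v}_1 \le \sqrt{t_1}\cos\theta_1$, and therefore
\begin{align*}
\norm{\Q\X - \Y}_p^2 \ge \norm{(\Q\X - \Y)^\Tr\bm{u}}_2^2 = \norm{\sqrt{s_1}\,\bm{v}_1 - \Y^\Tr\bm{u}}_2^2
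\ge s_1 + t_1 - 2\sqrt{s_1 t_1}\cos\theta_1 = \norm{\Res}_p^2.
\end{align*}
For~(a), take $\theta_1 = \pi/2$ and $t_1 = r s_1$, where $r$ attains the maximum that defines $\kappa_p$.
Then $\norm{\E}_p = s_1\norm{(1, r)}_p$ and $\norm{\Res}_p = \sqrt{s_1(1 + r)} = \kappa_p\norm{\E}_p/\sqrt{s_1}$.
For~(c), take $t_1 = s_1$ and $\sin\theta_1 = \eps/s_1$.
Then $\E$ has rank at most two, trace zero and $\norm{\E}_F^2 = 2\eps^2$, so $\norm{\E}_\infty = \eps$.
Moreover, $\norm{\Res}_\infty^2 = 2s_1 - 2\sqrt{s_1^2 - \eps^2} = (\sqrt{s_1 + \eps} - \sqrt{s_1 - \eps})^2$.

\paragraph{Theorem~\ref{thm:major} and Corollary~\ref{thm:schatten}.}
Given nonincreasing, nonnegative $\bm{a}, \bm{b} \in \mathbf{R}^D$, let $\X = \sum_i \sqrt{a_i}\,\bm{u}_i\bm{v}_i^\Tr$ and $\Y = \sum_i \sqrt{b_i}\,\bm{u}_i(\bm{v}'_i)^\Tr$.
Apart from zeros, the eigenvalues of $\E$ are the $a_i$ and the $-b_i$.
Since $\X\Y^\Tr = \bm{0}$, the identity is a minimizer.
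It gives $d_i^2 = a_i + b_i$, and so Theorem~\ref{thm:major} is an equality for all $k$.

Now take $a_i = b_i = c \doteq (2D)^{-1/q}\eps$, so that $\norm{\E}_q = \eps$.
For $q = 2$, this is the example of \citet{maystre2025when} in another basis.
Every $\Q \in \mathcal{O}_D$ satisfies $(\Q\X - \Y)(\Q\X - \Y)^\Tr = 2c\I$.
Hence $\norm{\Q\X - \Y}_p = D^{1/p}\sqrt{2c}$, which equals the bound in Corollary~\ref{thm:schatten}.

\end{document}
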